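# Optimal Tracking Guarantees for Approximate Incremental SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate incremental SVM must stay close to the optimum of a growing training set. Usunier, Bordes and Bottou [2010] showed that $O(C/\epsilon^2)$ coordinate steps per example give accuracy $\epsilon$ on average over time. We give an algorithm that, with high probability, is $\epsilon$-accurate at *every* time, against any causal teacher, for the same expected amortized cost. When $\epsilon\ll C$, it is asymptotically cheaper on all streams of length $T\ll C^2/\epsilon^4$. On shuffled or i.i.d. streams of any length, its dependence on the accuracy drops to $\epsilon^{-3/2}$. For worst-case streams with $T\ge C^2/\epsilon^4$, we prove that every kernel algorithm needs $\Omega(C/\epsilon^2)$ dot products per example, even under the averaged criterion.

## 1 Introduction

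In selective sampling, a teacher looks at the current classifier to choose the next example [Bordes et al., 2005]. A classifier that is poor at one instant can therefore affect the rest of the stream. We would like a learner that is accurate on every prefix of the stream, whatever the teacher does, at a total cost linear in the number $T$ of examples.

Let $C$ be the SVM parameter, $\epsilon$ the tolerance, and $\kappa=C/\epsilon^2$. Usunier et al. [2010] proved that $\lceil 8\kappa\rceil$ random dual coordinate steps per example keep the expected *time average* of the normalized suboptimality below $\epsilon$. Their theorem does not control individual times, and their experiments suggest a better dependence on $\epsilon$.

We address both points. Our algorithm is accurate at all times simultaneously. For a fixed confidence level, its expected amortized cost is as follows.

| Teacher | Horizon | Gradient evaluations per example |
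|---|---|---|
| arbitrary | $T\le\kappa^2$ | $O\big(\sqrt{\kappa/\epsilon}+\kappa^{2/3}T^{1/6}\big)$ |
| arbitrary | $T\ge\kappa^2$ | $O(\kappa)$, with a matching lower bound |
| shuffled or i.i.d. | any | $O\big((C^{1/2}+C^{3/4})/\epsilon^{3/2}\big)$ |

Thus, for $\epsilon\ll\min(1,C)$, the worst-case rate $\kappa$ is optimal exactly when $T$ is at least of order $\kappa^2$.

The closest earlier work is that of Usunier et al. We keep their idea of paying for primal accuracy with dual progress, which builds on Shalev-Shwartz and Singer [2007]. For a fixed training set, dual coordinate ascent has since been analyzed more sharply [Shalev-Shwartz and Zhang, 2013] and accelerated [Lin et al., 2014, Fercoq and Richtárik, 2015, Li and Lin, 2020]. Jothimurugesan et al. [2018] and Mavrothalassitis et al. [2024] track growing finite sums with smooth losses. The hinge loss is not smooth, and the strong convexity of the normalized SVM objective vanishes as the stream grows, so these results do not give linear cost here. Updating only when a loss test fails is a familiar device; see for instance Sarkar and Chakrabartty [2026]. Cesa-Bianchi et al. [2015] prove batch lower bounds for reading kernel entries. Our lower bound concerns tracking, and allows arbitrary dot products between kernel expansions.

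After the setup, we prove a duality lemma for a whole round of coordinate steps. We then present and analyze the algorithm, and finish with the lower bound.

## 2 Setup

The examples $(x_i,y_i)$ satisfy $\|x_i\|\le1$ and $y_i=\pm1$. A *causal* teacher may choose each example after seeing the entire past of the algorithm. Put $g_i(w)=1-y_i\langle w,x_i\rangle$, $\ell_i(w)=[g_i(w)]_+$ and $w(u)=\sum_iu_iy_ix_i$. The primal and dual objectives are
$$P_t(w)=\tfrac12\|w\|^2+C\sum_{i\le t}\ell_i(w),\qquad D(u)=\sum_iu_i-\tfrac12\|w(u)\|^2 .$$
Dual vectors are padded with zeros when examples arrive. The optimal value $P_t^*=\min P_t=\max_{[0,C]^t}D$ is nondecreasing in $t$ and at most $Ct$. The error of the output $w^t$ is
$$\mathrm{err}_t=\frac{P_t(w^t)-P_t^*}{Ct}.$$
The criterion of Usunier et al. is
$$\mathbb E\Big[\frac1T\sum_{t\le T}\mathrm{err}_t\Big]\le\epsilon. \tag{1}$$

We assume $0<\epsilon\le\min(1,C)$, so that $\kappa\ge\max(1/\epsilon,1/C)\geq 1$. This covers their range $\epsilon\le4C$ up to constants, since $w=0$ suffices when $\epsilon\ge1$. The symbol $\lesssim$ hides absolute constants.

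For $u\in[0,C]^t$, the Lagrangian satisfies
$$L(w,u)\triangleq\tfrac12\|w\|^2+\sum_{i\le t}u_ig_i(w)=D(u)+\tfrac12\|w-w(u)\|^2, \tag{2}$$
and $P_t(w)=\max_uL(w,u)$. If $\bar u$ is the mean of $u^1,\dots,u^p$, averaging (2) at $w=w(\bar u)$ gives
$$D(\bar u)=\frac1p\sum_kD(u^k)+\frac1{2p}\sum_k\|w(u^k)-w(\bar u)\|^2. \tag{3}$$

An *ordinary step* draws a coordinate uniformly and maximizes $D$ along it within $[0,C]$. Lemma 1 of Usunier et al. states that if an ordinary step from $u\in[0,C]^t$ has expected gain $x$, then
$$\frac{P_t(w(u))-D(u)}{Ct}\le\mu(x)\triangleq\sqrt{2x}+x/C. \tag{4}$$

Our unit of cost is one gradient evaluation $g_i(w(u))$, the main operation of an ordinary step. Auxiliary computations are charged too. If $u$ and $u'$ differ in $N$ coordinates, then
$$D(u')-D(u)=\sum_i(u_i'-u_i)\,g_i\big(w(\tfrac{u+u'}2)\big),$$
$$\|w(u')-w(u)\|^2=\sum_i(u_i'-u_i)\big[g_i(w(u))-g_i(w(u'))\big].$$
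Hence dual values, norms and distances can be updated at cost $O(N)$.

## 3 Duality Lemma for Rounds

The procedure $\mathrm{ROUND}(\alpha,N)$ starts from $\alpha\in[0,C]^t$ and performs $N$ steps. It returns a classifier $v$ and a dual point $\alpha^+$.

**If $N\le t$,** take ordinary steps $\alpha=\alpha^0,\alpha^1,\dots,\alpha^N$, and let $\bar\alpha=\frac1N\sum_{k<N}\alpha^k$. Return $v=w(\bar\alpha)$. Let $\alpha^+$ be whichever of $\alpha^N$ and $(\alpha+\bar\alpha)/2$ has the larger dual value.

**If $N>t$,** set
$$A_k=(k+2t-1)(k+2t-2),\qquad a_k=A_{k+1}-A_k=2(k+2t-1),\qquad\theta_k=a_k/A_{k+1}.$$
Start from $p^0=z^0=\alpha$. For $k=0,\dots,N-1$, draw $i$ uniformly in $\{1,\dots,t\}$ and put
$$q^k=(1-\theta_k)p^k+\theta_kz^k,\qquad \tilde z^k=\Pi\big(z^k+\tfrac{a_k}{8t}\,g(w(q^k))\big),\qquad d^k=\tilde z^k-z^k,$$
$$z^{k+1}=z^k+d^k_ie_i,\qquad p^{k+1}=q^k+t\theta_kd^k_ie_i .$$
Here $\Pi$ is the projection on $[0,C]^t$, and only coordinate $i$ of $d^k$ is computed. Return $v=\sum_{k<N}a_kw(q^k)/(A_N-A_0)$. Let $\alpha^+$ be the better of $p^N$ and $\alpha$.

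The second case is the accelerated iteration of Fercoq and Richtárik [2015], with a shortened step and primal averaging as in Li and Lin [2020]. Both $z^k$ and $A_k(p^k-z^k)$ change in one coordinate per step, so a step needs only $O(1)$ vector operations [Lee and Sidford, 2013].

Batch analyses bound the error by the initial distance to the optimum. For tracking, we need a bound in terms of the progress actually made.

**Lemma 1** *Let $\Delta=D(\alpha^+)-D(\alpha)\ge0$, $\bar\Delta=\mathbb E\Delta$, $G=P_t(v)-D(\alpha^+)$ and $\phi=\max(N,N^2/t)$. Then $\alpha^+\in[0,C]^t$ and*
$$\frac{\mathbb EG}{Ct}\le16\sqrt{\frac{\bar\Delta}\phi}+\frac{\bar\Delta}{C\min(N,t)},\qquad\mathbb E\|v-w(\alpha)\|^2\le8\bar\Delta .$$

*Proof:* Suppose first that $N\le t$. By convexity, $G\le\frac1N\sum_{k<N}[P_t(w(\alpha^k))-D(\alpha^k)]$. Inequality (4) and Jensen's inequality give $\mathbb EG/(Ct)\le\mu(\bar\Delta/N)$. Since $D(\bar\alpha)\ge D(\alpha)$, identity (3) at the midpoint gives $\Delta\ge\frac18\|v-w(\alpha)\|^2$.

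Now let $N>t$. Unrolling the recursion gives
$$A_kp^k=A_0z^0+\sum_{l<k}a_l\big(tz^{l+1}-(t-1)z^l\big).$$
We have $A_0=(t-1)a_0$ and $ta_{l-1}-(t-1)a_l=a_l-2t\ge0$. So $p^k$ is a convex combination of the $z^l$, and is feasible.

Let $L_k=L(w(q^k),\cdot)$. By (2), this affine function dominates $D$ and is tangent to it at $q^k$. Write $\mathbb E_k$ for the expectation over the draw at step $k$. Since $\|x_i\|\le1$,
$$\mathbb E_kD(p^{k+1})\ge L_k(q^k+\theta_kd^k)-\tfrac{t\theta_k^2}2\|d^k\|^2\ge(1-\theta_k)D(p^k)+\theta_kL_k(\tilde z^k)-\tfrac{t\theta_k^2}2\|d^k\|^2 .$$
Multiply by $A_{k+1}$, use $A_{k+1}\theta_k^2\le4$, and sum. With $Q=\mathbb E\sum_k\|d^k\|^2$,
$$\mathbb E\sum_ka_k\big[L_k(\tilde z^k)-D(\alpha)\big]\le A_N\bar\Delta+2tQ. \tag{5}$$

For every feasible $u$, the projection inequality gives
$$a_k\big[L_k(u)-L_k(\tilde z^k)\big]\le8t\langle d^k,u-\tilde z^k\rangle .$$
Also,
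$$2\langle d^k,\tilde z^k-\alpha\rangle=t\big(\mathbb E_k\|z^{k+1}-\alpha\|^2-\|z^k-\alpha\|^2\big)+\|d^k\|^2 .$$
Put $Z=\mathbb E\|z^N-\alpha\|^2$. Combining these two relations with (5), for any feasible and possibly random $u$,
$$\mathbb E\sum_ka_k\big[L_k(u)-D(\alpha)\big]+4t^2Z+2tQ\le A_N\bar\Delta+8t\,\mathbb E\Big\langle\sum_kd^k,u-\alpha\Big\rangle. \tag{6}$$

First take $u=\alpha$. By (2), the bracket equals $\frac12\|w(q^k)-w(\alpha)\|^2$. Since $A_N-A_0\ge A_N/2$, convexity yields $\mathbb E\|v-w(\alpha)\|^2\le4\bar\Delta$. We also obtain $4t^2Z+2tQ\le A_N\bar\Delta$.

The vector $t(z^N-\alpha)-\sum_kd^k$ is a sum of martingale differences, with second moment at most $tQ$. Therefore
$$\mathbb E\Big\|\sum_kd^k\Big\|\le t\sqrt Z+\sqrt{tQ}\le\sqrt{A_N\bar\Delta}.$$

Finally, take for $u$ a maximizer of $L(v,\cdot)$. Convexity of $L$ in $w$ gives $\sum_ka_kL_k(u)\ge(A_N-A_0)P_t(v)$. Using $\|u-\alpha\|\le C\sqrt t$ and $A_N\ge N^2$ in (6),
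$$\mathbb E[P_t(v)-D(\alpha)]\le2\bar\Delta+16\,Ct\,\sqrt{t\bar\Delta}/N .$$
Subtracting $\bar\Delta$ completes the proof. $\square$

## 4 Algorithm and Analysis

### 4.1 A Lazy Algorithm

The algorithm keeps its classifier until the new examples have accumulated too much loss. It then performs a *repair*: it runs rounds of doubling length until one passes a test.

Computing every gap exactly would be too expensive. However, (2) gives
$$G=\tfrac12\|v-w(\alpha^+)\|^2+\sum_{i\le t}h_i,\qquad h_i=C\ell_i(v)-\alpha_i^+g_i(v)\in\big[0,\,C(1+\|v\|)\big].$$
The terms are nonnegative, so a small sample estimates their sum within a constant factor whenever that sum is large.

If $N\ge t$, the procedure $\mathrm{TEST}(v,\alpha^+,N)$ computes $\hat G=G$. Otherwise it draws $N$ fresh independent uniform indices, and obtains $\hat G$ by replacing $\sum_ih_i$ with $t$ times the sample mean. It accepts when
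$$\hat G\le\epsilon Ct/8\quad\text{and}\quad\|v\|^2\le4Ct .$$

For a confidence parameter $\delta\in(0,1)$, the shortest and longest round lengths are
$$S_t=\min\Big\{t,\big\lceil192\sqrt{\kappa t}\,\log(2t^3/\delta)\big\rceil\Big\},\qquad\bar N_t=\big\lceil t\sqrt{C/\epsilon}\,\big\rceil .$$

**Algorithm 1** Lazy Tracking

1. Set $\alpha\leftarrow0$, $w\leftarrow0$, $\Lambda\leftarrow0$. For $t=1,2,\dots$, perform lines 2–6.
2. Set $\Lambda\leftarrow\Lambda+\ell_t(w)$. If $\Lambda\le\frac34\epsilon t$, go to line 6. Otherwise set $\beta\leftarrow\alpha$ and $N\leftarrow S_t$.
3. Compute $(v,\beta^+)\leftarrow\mathrm{ROUND}(\beta,N)$.
4. If $\mathrm{TEST}(v,\beta^+,N)$ rejects, set $\beta\leftarrow\beta^+$ and $N\leftarrow\min(2N,\bar N_t)$, and go to line 3.
5. Set $w\leftarrow v$, $\alpha\leftarrow(\alpha+\beta+\beta^+)/3$, $\Lambda\leftarrow0$.
6. Output $w^t=w$.

A repair costs at most a constant times the total length of its rounds. The average in line 5 ensures that movement of the classifier is matched by dual progress.

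### 4.2 Tracking Inequality

**Theorem 2** *For every causal teacher, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{err}_t\le\epsilon\qquad\text{for all }t\ge1 .$$
*Moreover, $\mathbb E\,\mathrm{err}_t\le2\epsilon$ for each $t$. The total cost $W_T$ of the first $T$ examples obeys the following bounds.*

*(a) For every $T$,*
$$\mathbb EW_T\lesssim T+\frac{\mathbb EP_T^*}{\epsilon^2}+\Big(\frac1\epsilon+(\kappa T)^{1/3}\Big)S_T\lesssim\kappa T+(\kappa T)^{5/6}\log\frac1\delta .$$

*(b) If $T\le\kappa^2$,*
$$\mathbb EW_T\lesssim T\big(\sqrt{\kappa/\epsilon}+\kappa^{2/3}T^{1/6}\big).$$

*(c) If the first $T$ examples are exchangeable and independent of the algorithm's random draws,*
$$\mathbb EW_T\lesssim T\,\frac{C^{1/2}+C^{3/4}}{\epsilon^{3/2}} .$$

### 4.3 Analysis

Quantities attached to a round, such as $\bar\Delta$, are conditional on the history before that round. Call an acceptance *false* if $G>\epsilon Ct/4$.

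**Lemma 3** *A false acceptance occurs at time $t$ with probability at most $\delta/(2t^2)$, and only if $t>10^4\kappa$. A round is rejected with conditional probability at most $\frac18+2^{22}\bar\Delta/(\epsilon^2\phi)$. Every repair ends almost surely.*

*Proof:* Write $\tau=\epsilon Ct$. A false acceptance requires $S_t\le N<t$. This implies $t>10^4\kappa$, and in particular $Ct\ge1$.

Let $H=\sum_ih_i$ and $b=G-H\ge0$, and suppose $G>\tau/4$. Acceptance is possible only if $b\le\tau/8$ and $\|v\|^2\le4Ct$. In that case $H>\tau/8$ and $h_i\le3C\sqrt{Ct}$. Acceptance further requires the estimate of $H$ to be at most $\tau/8-b\le H/2$. By the multiplicative Chernoff bound, this has probability at most
$$\exp\Big(-\frac{NH/t}{24C\sqrt{Ct}}\Big)\le\exp\Big(-\frac N{192\sqrt{\kappa t}}\Big)\le\frac\delta{2t^3}.$$
At most $t$ sampled tests occur at time $t$, which proves the first claim.

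Next, $\|v\|^2>4Ct$ implies $G>Ct\ge\tau$. The estimate $\hat G$ is nonnegative and unbiased. Markov's inequality thus bounds the rejection probability by $9\,\mathbb EG/\tau$. Let $x=\bar\Delta/(\epsilon^2\phi)$. Since $N\le\bar N_t$, we have $\phi/\min(N,t)\le4C/\epsilon$, and Lemma 1 gives
$$9\,\mathbb EG/\tau\le9(16\sqrt x+4x).$$
This is below $1/8$ when $x\le2^{-22}$. For larger $x$, the second claim is trivial.

The gains within a repair sum to at most $Ct$, so their conditional means have an almost surely finite sum. Thus only finitely many rounds have $x>2^{-22}$. Each other round ends the repair with probability at least $7/8$. $\square$

Let $t_j$ be the time of repair $j$ and $w_j$ its result, with $t_0=0$ and $w_0=0$.

**Lemma 4** *The gains $\Delta$ of all rounds up to time $n$ sum to at most $3P_n^*$. Moreover, $V_n=\sum_{j\ge1:\,t_j\le n}\|w_j-w_{j-1}\|^2$ satisfies $\mathbb EV_n\le300\,\mathbb EP_n^*$.*

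*Proof:* Let $\beta_j,\beta_j^+$ be the endpoints of the accepted round of repair $j$, and let $\alpha_j$ be the average computed in line 5. Put $\alpha_0=\beta_0=0$. By (3) and $D(\beta_j)\ge D(\alpha_{j-1})$,
$$D(\alpha_j)-D(\alpha_{j-1})\ge\tfrac13\big[D(\beta_j^+)-D(\alpha_{j-1})\big]+\tfrac16\|w(\alpha_{j-1})-w(\alpha_j)\|^2+\tfrac16\|w(\beta_j)-w(\alpha_j)\|^2 .$$
The left sides sum to at most $P_n^*$. The bracket is the sum of the gains in repair $j$, so the first claim follows.

Join $w_{j-1}$ to $w_j$ through $w(\beta_{j-1})$, $w(\alpha_{j-1})$, $w(\alpha_j)$ and $w(\beta_j)$. Applying Cauchy–Schwarz to these five segments gives
$$V_n\le10\sum_j\|w_j-w(\beta_j)\|^2+60P_n^* .$$
Extend the sum to all rounds, accepted or not. By Lemma 1 and the first claim, its expectation is at most $24\,\mathbb EP_n^*$. $\square$

*Window $n$* consists of the times $n/2<t\le n$. Let $m_n$ be the expected number of repairs in this window.

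**Lemma 5** *For every causal teacher, $m_n\le9/\epsilon+27(\kappa n)^{1/3}$.*

*Proof:* The expected number of false acceptances is at most one. At most $8/\epsilon$ repairs in the window have $P^*_{t_j}-P^*_{t_{j-1}}>\epsilon Ct_j/4$. For any other repair,
$$C\sum_{t_{j-1}<i\le t_j}\ell_i(w_j)=P_{t_j}(w_j)-P_{t_{j-1}}(w_j)\le P^*_{t_j}+\frac{\epsilon Ct_j}4-P^*_{t_{j-1}}\le\frac{\epsilon Ct_j}2 .$$
The total loss of $w_{j-1}$ on the same examples exceeds $\frac34\epsilon t_j$. The losses are 1-Lipschitz, so
$$(t_j-t_{j-1})\,\|w_j-w_{j-1}\|\ge\epsilon n/8 .$$
If there are $M'$ such repairs, Hölder's inequality gives
$$M'(\epsilon n/8)^{2/3}\le\sum_j(t_j-t_{j-1})^{2/3}\|w_j-w_{j-1}\|^{2/3}\le n^{2/3}V_n^{1/3}.$$
By Jensen's inequality and Lemma 4, $\mathbb EM'\le4(300\kappa n)^{1/3}$. $\square$

**Lemma 6** *Let $\Gamma_n$ be the expected sum of the gains in window $n$. The lengths of its rounds satisfy*
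$$\mathbb E\sum N\lesssim\min\Big\{m_nS_n+\Gamma_n/\epsilon^2,\ \ n\big(m_n+\sqrt{\kappa m_n}+\sqrt{\kappa/\epsilon}\big)\Big\}.$$

*Proof:* Let $\Phi$ be the sum of $\phi$ over the rounds of the window. The first round of a repair has $\phi\le S_n$. Every other round follows a rejected round whose $\phi$ is at least a quarter of its own. By Lemma 3,
$$\mathbb E\Phi\le m_nS_n+\tfrac12\mathbb E\Phi+2^{24}\Gamma_n/\epsilon^2 .$$
This also holds with $\Phi$ restricted to any fixed number of initial rounds, where it is bounded. Rearranging and passing to the limit gives $\mathbb E\Phi\lesssim m_nS_n+\Gamma_n/\epsilon^2$. Since $N\le\phi$, the first bound follows.

Within a repair, the lengths below $\bar N_t$ sum to at most twice the largest of them, and each satisfies $N\le\sqrt{n\phi}$. A round of length $\bar N_t$ has $N\le\phi\sqrt{\epsilon/C}$. If the window contains $M$ repairs, Cauchy–Schwarz gives
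$$\sum N\le2\sqrt{nM\Phi}+\Phi\sqrt{\epsilon/C}.$$
Since $S_n\le n$ and $\Gamma_n\le3Cn$, we have $\mathbb E\Phi\lesssim n(m_n+\kappa)$. The second bound follows from $\mathbb E\sqrt{M\Phi}\le\sqrt{m_n\mathbb E\Phi}$ and $\kappa\sqrt{\epsilon/C}=\sqrt{\kappa/\epsilon}$. $\square$

**Proof of Theorem 2.** *Accuracy.* Let $s\le t$ be the last repair time, or $0$ if there is none. Unless that acceptance was false,
$$P_t(w^t)=P_s(w^t)+C\Lambda\le P_s^*+\tfrac14\epsilon Cs+\tfrac34\epsilon Ct\le P_t^*+\epsilon Ct .$$
A false acceptance ever occurs with probability at most $\sum_s\delta/(2s^2)\le\delta$.

After a false acceptance at time $s$, the norm condition still gives $\mathrm{err}_t\le3+2\sqrt{Cs}\le5\sqrt{Cs}$. Hence
$$\mathbb E\,\mathrm{err}_t\le\epsilon+\sum_{s>10^4\kappa}\frac{5\sqrt{Cs}}{2s^2}\le2\epsilon .$$

*Parts (a) and (b).* Line 2 costs $T$ in total. Partition time into the windows $n=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots,1$. Over these windows, $\sum\Gamma_n\le3\,\mathbb EP_T^*$. Also $\sum S_n\lesssim S_T$, because $S_n\le2\sqrt{n/T}\,S_T$. Lemma 5 and the first bound of Lemma 6 give the first inequality in (a). The second follows from $S_T/\epsilon\le\kappa T$ and $\log(2T^3)\lesssim(\kappa T)^{1/6}$.

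For (b), use the second bound of Lemma 6, and note that $(\kappa n)^{1/3}\le\kappa^{2/3}n^{1/6}$ when $n\le\kappa^2$.

*Part (c).* We bound $m_n$ by a standard symmetrization argument [Bartlett and Mendelson, 2002, Shamir, 2016]. Fix $1\le t<n\le T$ and let $l=\min(t,n-t)$. The classifier $w^t$ depends only on the first $t$ examples and on independent draws. Therefore
$$\mathbb E\,\ell_{t+1}(w^t)=\mathbb E\,\frac1l\sum_{i\le l}\ell_{t+i}(w^t).$$
Write the mean loss on the first $t$ examples as an average over their subsets of size $l$. Since $\|w^t\|\le2\sqrt{Ct}$, exchangeability gives
$$\mathbb E\Big[\ell_{t+1}(w^t)-\frac1t\sum_{i\le t}\ell_i(w^t)\Big]\le\mathbb E\sup_{\|w\|\le2\sqrt{Ct}}\frac1l\sum_{i\le l}\big[\ell_{t+i}(w)-\ell_i(w)\big]\le4\sqrt{Ct/l}.$$
For the last step, swap the pairs $(i,t+i)$ independently to introduce Rademacher signs, then apply the contraction inequality to the two resulting sums.

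The expected mean loss on the first $t$ examples is at most $1+\mathbb E\,\mathrm{err}_t\le3$. Since $\sum_{t<n}\sqrt{t/l}\le3n$, we obtain
$$\mathbb E\sum_{t\le n}\ell_t(w^{t-1})\le(3+12\sqrt C)\,n .$$
Each repair in the window uses up more than $3\epsilon n/8$ of this loss. Thus $m_n\le8/\epsilon+32\sqrt\kappa$. Lemma 6 now gives $\mathbb EW_T\lesssim T(\sqrt{\kappa/\epsilon}+\kappa^{3/4})$, which is (c). $\square$

### 4.4 Comparisons

Theorem 2 of Usunier et al. attains (1) with order $T+\mathbb EP_T^*/\epsilon^2$ steps. Part (a) has the same leading terms and controls every time. Its remaining term is $O(T^{5/6}\log T)$ for fixed $C,\epsilon,\delta$.

Part (b) multiplies their worst-case cost $\kappa T$ by
$$\sqrt{\epsilon/C}+(T/\kappa^2)^{1/6}.$$
For example, with $C=1$ and $\epsilon=T^{-1/2}$, the total falls from $T^2$ to $T^{11/6}$ for every teacher. By part (c), it falls to $T^{7/4}$ for shuffled data.

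Accuracy at every time can also be obtained by retraining on a sparse schedule, as in the baseline of Mavrothalassitis et al. [2024]. Here a single loss can be of order $\sqrt{Ct}$, so that argument retrains every $\epsilon\sqrt{t/C}$ examples. Its total cost grows as $T^{3/2}$, even with an accelerated batch solver.

Our cost bounds are amortized and hold in expectation, whereas Usunier et al. spend a fixed amount on each example. The next section shows that amortization is unavoidable when accuracy is required at all times.

## 5 Limits on Reducing the Computational Cost

Consider any randomized incremental algorithm that outputs real coefficients $u^t\in\mathbb R^t$, with $w^t=w(u^t)$. We study two cost models.

- **Dot products.** The algorithm learns about the patterns only by requesting $\langle w(u),w(u')\rangle$, for real vectors $u,u'$ of its choice. Each request costs one. Memory and other computations are free.
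- **Coefficient changes.** The algorithm sees the past and present examples in full, and pays one for each $i$ with $u_i^t\ne u_i^{t-1}$.

The first model includes gradient evaluations. The second applies to coordinate methods with any scheduling rule, even when all gradients are cached.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. Let $\nu=\min\{\kappa,(\kappa T)^{1/3},T\}$, and suppose $\epsilon\le c$ and $\nu\ge1/(c\epsilon)$. There is a random stream of length $T$, drawn independently of the algorithm, such that in either model:*

*(i) every algorithm satisfying (1) has expected cost at least $c\nu T$;*

*(ii) every algorithm with $\Pr[\max_{t\le T}\mathrm{err}_t\le\epsilon]\ge1/2$ pays at least $c\sqrt T$ on some single example, with probability at least $1/4$.*

*In particular, if $\epsilon\le c\min(1,C)$ and $T\ge\kappa^2$, the bound in (i) is $cCT/\epsilon^2$.*

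The stream first pins $n$ coordinates of the classifier near zero. It then repeatedly forces a large weight on a new pattern that disturbs all these coordinates. To cancel the disturbance, the learner must recover a random vector in dimension $n$.

### 5.1 The Stream

Let $\eta=10^{-7}$, $B=32/\eta$, $\epsilon'=576\epsilon$, and
$$n=\lfloor T/5\rfloor,\quad m=\lfloor c_1\nu\rfloor,\quad k=\lfloor n/m\rfloor,\quad k_0=\min(k/2,\sqrt n),\quad r=\sqrt{Cn/(8m)} .$$
Choosing first the absolute constant $c_1$ and then $c$ small enough ensures $T\le6n$ and
$$\epsilon'\le1/32,\qquad1/\epsilon'\le m\le n/4,\qquad r\ge B\epsilon'\max(\sqrt n,4m).$$
Indeed, the last condition only asks that $m/\kappa$ and $m^3/(\kappa n)$ be below absolute constants. Since $k\ge n/(2m)$, it follows that
$$r\ge2,\qquad r^2\le\epsilon'Cn,\qquad\epsilon'\sqrt n\le\epsilon'n/k_0\le r/B,\qquad Ck_0\ge4r. \tag{7}$$
The last inequality in (7) is a consequence of the preceding ones.

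Take orthonormal vectors $e_0,\dots,e_n,f_1^\pm,\dots,f_m^\pm$, and identify $\mathbb R^n$ with the span of $e_1,\dots,e_n$. Draw $s_1,\dots,s_m$ independently and uniformly from $[-1,1]^n$. Put $\rho_j=\sqrt{2-\|s_j\|^2/n}\in[1,\sqrt2]$.

All labels are $+1$. The stream begins with the $3n$ patterns
$$e_0/r+e_i/2,\qquad e_0/r-e_i/2,\qquad-e_0/r\qquad(i=1,\dots,n).$$
Then come $m$ blocks. Block $j$ consists of $k$ copies of $x_j^+$ followed by $k$ copies of $x_j^-$, where
$$x_j^\pm=\tfrac12\big(\pm s_j/\sqrt n+\rho_jf_j^\pm-e_0\big)+e_0/r .$$
Zero patterns fill the remaining positions. All norms are at most one, and $\|x_j^\pm\|$ does not depend on $s_j$.

A time is *critical for block $j$* if at least $k_0$ copies of $x_j^+$, and no copy of $x_j^-$, have arrived.

**Lemma 8** *Let $t$ be critical for block $j$. Let $w=\lambda x_j^++w'$, where $w'$ is a combination of patterns preceding the block, and let $\pi'$ be the projection of $w'$ on $\mathbb R^n$. If $P_t(w)-P_t^*\le\epsilon'Cn$, then $\lambda>0$ and $\hat s=-2\sqrt n\,\pi'/\lambda$ satisfies $\|s_j-\hat s\|_1\le\eta n$.*

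*Proof:* Let $\pi$ be the projection of $w$ on $\mathbb R^n$. Put $\xi=1-\langle w,e_0\rangle/r$ and $b_l^\pm=\langle w,f_l^\pm\rangle$. The $i$-th initial triple has loss
$$[\xi-\pi_i/2]_++[\xi+\pi_i/2]_++[2-\xi]_+\ge2+\max(|\xi|,|\pi_i|/2)\ge2+\frac{|\xi|}2+\frac{|\pi_i|}4 .$$
The loss on $x_l^\pm$ is $\frac12[\zeta_l^\pm]_+$, where
$$\zeta_l^\pm=r-(r-2)\xi-\rho_lb_l^\pm\mp\langle s_l,\pi\rangle/\sqrt n .$$

Sums below run over the distinct block patterns seen so far, namely $x_l^\pm$ for $l<j$ and $x_j^+$. The vector $re_0+\sum(r/\rho_l)f_l^\pm$ has $\xi=0$, $\pi=0$, and zero loss on these patterns. Hence
$$P_t^*\le2Cn+\frac{r^2}2+\sum\frac{r^2}{2\rho_l^2}. \tag{8}$$

Each of these patterns has appeared at least $k_0$ times. By (7), its copies contribute to $P_t(w)$ at least
$$\frac{Ck_0}2[\zeta_l^\pm]_+\ge\frac r{\rho_l^2}\zeta_l^\pm+\frac{Ck_0}4[\zeta_l^\pm]_+ .$$
In the sum of the linear terms, $\langle s_l,\pi\rangle$ cancels for $l<j$, and the terms in $\xi$ total at least $-2mr^2|\xi|=-Cn|\xi|/4$. We combine the other terms with the regularizer, using
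$$\tfrac12(b_l^\pm)^2+\frac r{\rho_l^2}(r-\rho_lb_l^\pm)\ge\frac{r^2}{2\rho_l^2},\qquad\tfrac12\|\pi\|^2-\frac r{\rho_j^2}\frac{\langle s_j,\pi\rangle}{\sqrt n}\ge-\frac{r^2}2 .$$
Adding the initial losses and subtracting (8), we obtain
$$\frac C4\big(n|\xi|+\|\pi\|_1+k_0[\zeta_j^+]_+\big)\le P_t(w)-P_t^*+r^2\le2\epsilon'Cn .$$

Thus $|\xi|\le1/4$ and $\|\pi\|_1\le8\epsilon'n$. By (7) and $\|s_j\|_\infty\le1$, both $\zeta_j^+$ and $\langle s_j,\pi\rangle/\sqrt n$ are at most $8r/B$. The definition of $\zeta_j^+$ now gives
$$\lambda\rho_j^2/2=\rho_jb_j^+\ge r-r/4-16r/B\ge r/2,$$
so $\lambda\ge r/2$. Finally, $\pi=\pi'+\lambda s_j/(2\sqrt n)$, whence
$$\|s_j-\hat s\|_1=2\sqrt n\,\|\pi\|_1/\lambda\le32\epsilon'n^{3/2}/r\le\eta n.\qquad\square$$

### 5.2 The Cost of Recovering a Block

The next lemma uses the classical Gaussian conditioning argument for adaptive measurements [Traub et al., 1988].

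**Lemma 9** *Let $s$ be uniform on $[-1,1]^n$. If $\hat s$ is computed from at most $n/2$ adaptively chosen linear measurements of $s$, then $\Pr[\|s-\hat s\|_1\le\eta n]\le8^{-n}$.*

*Proof:* We may clip $\hat s$ to the cube. The event then implies $\|s-\hat s\|^2\le2\eta n$. Extend the procedure to all of $\mathbb R^n$ by returning zero whenever the answers are inconsistent with the cube.

Suppose for a moment that $s$ is standard Gaussian. Given the answers, its component orthogonal to the measured directions is standard Gaussian in dimension at least $n/2$. Therefore $\mathbb Ee^{-a\|s-\hat s\|^2/2}\le(1+a)^{-n/4}$ for every $a>0$. With $a=1/(4\eta)$, Markov's inequality gives
$$\Pr\big[\|s-\hat s\|^2\le2\eta n\big]\le(4e\eta)^{n/4}.$$
The uniform density is at most $2.1^n$ times the Gaussian density, and $2.1\,(4e\eta)^{1/4}<1/8$. $\square$

**Proof of Theorem 7.** Call a block *good* if $P_t(w^t)-P_t^*\le\epsilon'Cn$ at one of its critical times. Call a good block *cheap* if the cost from its start through the first such time is at most $n/4$.

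We claim that block $j$ is cheap with probability at most $2^{-n}$. Condition on the algorithm's random draws and on $s_1,\dots,s_{j-1}$.

*Dot products.* Before $x_j^-$ arrives, every entry of the Gram matrix is a known affine function of $s_j$. Each request is therefore one linear measurement. For each critical time, run the algorithm up to that time, aborting if it exceeds $n/4$ requests within the block, and form the estimator of Lemma 8. Use zero if the run aborts or $\lambda\le0$. There are at most $n$ critical times, so Lemma 9 bounds the probability by $n8^{-n}\le2^{-n}$.

*Coefficient changes.* Let $\pi^0$ be the projection on $\mathbb R^n$ of the output just before the block. If the block is cheap, the vector $\hat s$ of Lemma 8 belongs to
$$U_J=\mathrm{span}\big(\pi^0,\ s_1,\dots,s_{j-1},\ \{e_i:i\in J\}\big)$$
for some $J\subset\{1,\dots,n\}$ with $|J|\le n/4$. This space has dimension at most $n/2$.

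By the basic-solution property of linear programming, some $\ell_1$-nearest point to $s_j$ in $U_J$ agrees with $s_j$ on a set $I$ of $\dim U_J$ coordinates, and is determined by these coordinates. For fixed $(I,J)$, this point is an estimator using at most $n/2$ measurements. Lemma 9 and a union bound over at most $4^n$ pairs prove the claim.

For (i), criterion (1) gives $\mathbb E\sum_t\mathrm{err}_t\le6\epsilon n$. A block that is not good has at least $k/2\ge n/(4m)$ critical times, each with $\mathrm{err}_t\ge\epsilon'/6$. The expected number of such blocks is at most $144m\epsilon/\epsilon'=m/4$. In expectation, at least $m/2$ blocks are therefore good and not cheap. The expected cost is at least $mn/8\ge c\nu T$.

For (ii), accuracy at all times makes block 1 good at its first critical time. With probability at least $1/2-2^{-n}\ge1/4$, the algorithm thus pays more than $n/4$ over $\lceil k_0\rceil\le2\sqrt n$ consecutive examples. One of these costs at least $\sqrt n/8$. $\square$

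For coefficient changes, the bound is tight throughout its range.

**Corollary 10** *Under the assumptions of Theorem 7, the smallest worst-case expected number of coefficient changes needed to satisfy (1) is $\Theta\big(T\min\{\kappa,(\kappa T)^{1/3},T\}\big)$.*

*Proof:* Run Algorithm 1 with tolerance $\epsilon/2$ and $\delta=1/2$, so that (1) holds. The expansions of $w_{j-1}$ and $w_j$ differ only on coordinates drawn during these two repairs. Theorem 2(a) therefore bounds the expected number of changes by $O(\kappa T)$. A repair in window $n$ changes at most $n$ coefficients, so Lemma 5 also gives the bound $O(T/\epsilon+T(\kappa T)^{1/3})$, where $1/\epsilon\le\nu$. The bound $T^2$ is trivial. Theorem 7 supplies the lower bound. $\square$

## 6 Conclusion

An SVM can be kept accurate at every time for the expected amortized cost previously known to suffice for accuracy on average. That cost, $C/\epsilon^2$ per example, is optimal for kernel algorithms on long worst-case streams. It can be reduced on shorter streams and on shuffled streams.

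Two questions remain. For $T\ll\kappa^2$, our bounds match for coefficient changes but not for dot products. For shuffled data, we do not know whether $\epsilon^{-3/2}$ can be lowered to the $1/\epsilon$ behavior observed by Usunier et al. We have not optimized the constants or tested the algorithm experimentally.
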